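# A One-Potential Proof for Sequential Decision Making with Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player repeatedly chooses among actions with vector outcomes, and is paid a quasiconcave Lipschitz function of the average outcome. Azar, Feige, Feldman and Tennenholtz proved that in $T$ rounds the player can nearly match the best mixed strategy on the worst of $\sqrt T$ equal blocks. The earlier proofs known to us run a scalar expert algorithm inside an approachability argument. We give a short, self-contained proof that needs neither. The player samples actions in proportion to the terms of a single potential, and the growth of this potential is bounded by exchanging two indices in a sum. The same computation gives the optimal $T^{-1/4}$ rate in expectation and with high probability, independently of the dimension.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

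**Keywords:** vector outcome; excuse block; potential function

## 1. INTRODUCTION

We work in the model of Azar, Feige, Feldman and Tennenholtz [1]. A player has $m$ *actions* and plays for $T$ *rounds*. In round $t$, action $i$ has an *outcome* $O_{i,t}\in\mathbb R^d$. The outcomes are arbitrary and fixed in advance, but the player sees $O_{1,t},\dots,O_{m,t}$ only after committing to an action $k_t$, possibly at random. The player's *value* is $f(V)$, where $f$ is a known function and

$$V=\frac1T\sum_{t=1}^T O_{k_t,t}.$$

For example, a server shared by $d$ clients may pick a scheduling policy every minute. The outcome lists the service that each client receives. Taking $f$ to be the smallest coordinate measures the server by its worst served client.

### 1.1 Restrictions on the value function

Write $|\cdot|$ for the Euclidean norm. As in [1], all outcomes lie in the unit ball. A function $f$ from this ball to $[-1,1]$ is *admissible* if it has two properties.

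1. It is *Lipschitz* with some constant $c$, that is, $|f(u)-f(v)|\le c|u-v|$.
2. It is *quasiconcave*, that is, every set $\{u: f(u)\ge a\}$ is convex.

### 1.2 The maxmin comparison class

The best single action in hindsight is too strong a benchmark in this model [1, Example 2]. The benchmark of [1] is defined block by block. Take $T$ to be a square, and cut the rounds into $\sqrt T$ consecutive *medium size blocks* $B_1,\dots,B_{\sqrt T}$ of equal length. A *fixed mixed strategy* is a probability vector $\alpha$ on the actions. Let

$$g=\min_j\ \max_\alpha\ f\Big(\frac1{\sqrt T}\sum_{t\in B_j}\sum_i\alpha_iO_{i,t}\Big).$$

Thus one block on which every mixed strategy does badly *excuses* a low value. A strategy *asymptotically matches* $g$ if $g-\mathbb E f(V)$ is bounded above, for all outcome sequences, by a quantity that tends to $0$ as $T$ grows.

### 1.3 Main theorem

The following is the main theorem of [1] (Theorem 2 there), with explicit bounds.

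**THEOREM 1.** *For every admissible $f$ with Lipschitz constant $c$, some randomized strategy asymptotically matches $g$ without being told $g$. On every sequence of outcomes it achieves*

$$\mathbb E f(V)\ \ge\ g-\frac{4c\sqrt{\ln(em)}}{T^{1/4}},$$

*and for every $\delta\in(0,1)$ it achieves, with probability at least $1-\delta$,*

$$f(V)\ \ge\ g-4c\sqrt{\frac{\ln(em)}{\sqrt T}+\frac{\ln(1/\delta)}{T}}.$$

This implies the bound $g-O\big(c\sqrt{\log(mT/\delta)}/T^{1/4}\big)$ obtained in the proof in [1]. The order $T^{-1/4}$ cannot be improved [1, Theorem 3].

Our contribution is the proof, which appears in Section 2. Apart from algebra, it uses only the bound $\cosh s\le e^{s^2/2}$ and the inequalities of Cauchy–Schwarz, Markov and Jensen.

### 1.4 Related work

The proof in [1] first assumes that $g$ is known. Before each block it projects the current average onto $\{f\ge g\}$, as in Blackwell's approachability theorem [3], and it then runs an expert algorithm in the resulting direction. A second stage searches for $g$ through a grid of nested level sets.

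The closest work, and the simplest earlier route to Theorem 1 that we know, is that of Mannor, Perchet and Stoltz [6]. They avoid both the projection and the search by tracking the accumulated outcome of mixed strategies chosen in hindsight, one for each block. Bernstein and Shimkin [2] likewise track a sum of target points, in known games. We take this choice of target from [6].

To track the target, [6] fixes the discrepancy vector at the start of each block and gives inner products with it to a fresh expert algorithm. For blocks of a fixed length $L$, a complete proof along these lines consists of three arguments:

1. A regret theorem for the scalar expert algorithm.
2. The derivation and solution of a recurrence $D_j^2\le D_{j-1}^2+O(\sqrt{L\log m})\,D_{j-1}+4L^2$ for the norm $D_j$ of the discrepancy.
3. A martingale concentration inequality, to pass from mixed actions to the actions actually played.

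The recent framework of Marinov et al. [7] for opportunistic approachability also has two levels, with an outer learner that supplies directions to an inner one.

Our proof replaces all three arguments by one estimate for a single round, comparable in length to the usual proof of the first argument alone. The strategy chooses no direction and forms no scalar payoffs. The analysis has no intermediate regret bound, and it deals with the sampled actions directly.

Some ingredients are familiar. Sampling by exponential weights is classical [5]. Potentials of the form $\exp(|x|^2/\tau)$, with $\tau$ growing in time, appear in NormalHedge [4] and in the work of McMahan and Orabona [8]. Symmetrizing and then bounding $\cosh$ is a textbook way of proving a Hoeffding-type lemma. What we have not seen elsewhere is the rule of weighting each action by its own squared distance from the player, together with the pairwise cancellation that this rule produces.

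## 2. MEDIUM SIZE EXCUSE BLOCKS

The proof has two parts. We first show that the player can track mixed strategies that are announced only after their blocks have ended. This part does not involve $f$. We then apply it to the best mixed strategy of each block.

**THEOREM 2.** *Let the rounds be cut into $n$ consecutive blocks $B_1,\dots,B_n$, each of at most $L$ rounds. Suppose that when $B_j$ ends, the player learns a probability vector $\alpha^j$. Let*

$$V^*=\frac1T\sum_{j=1}^n\sum_{t\in B_j}\sum_i\alpha^j_iO_{i,t}.$$

*Then the player has a randomized strategy for which*

$$\mathbb E\exp\big(T|V-V^*|^2/16\big)\le m^ne^L.$$

It may help to picture $m$ ghosts. Ghost $i$ has followed the announced strategies in all completed blocks, and plays action $i$ in the current block. In each round the player imitates a random ghost, favoring those whose accumulated outcome is far from the player's own.

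PROOF. The player keeps *gaps* $x_1,\dots,x_m\in\mathbb R^d$, one for each ghost, all initially $0$. Let $\tau_t=8(T+t)$. Round $t$ is played as follows.

1. **Sample.** Play action $k$ with probability proportional to $\exp(|x_k|^2/\tau_t)$.
2. **Update.** For every $i$, add $O_{i,t}-O_{k,t}$ to $x_i$.
3. **Merge.** If $t$ is the last round of $B_j$, replace all the gaps by $\sum_i\alpha^j_ix_i$.

The gaps are equal whenever a block begins, and an update changes the difference of two gaps by a vector of norm at most $2$. So at the start of every round,

$$|x_i-x_k|\le 2(L-1)\qquad\text{for all } i,k. \tag{1}$$

Block $B_j$, including its merge, adds $\sum_{t\in B_j}\big(\sum_i\alpha_i^jO_{i,t}-O_{k_t,t}\big)$ to the common gap. Hence every gap ends at $T(V^*-V)$. Define the potential

$$\Phi_t=\frac1m\sum_i\exp\big(|x_i|^2/\tau_t\big),$$

using the gaps at the end of round $t$. Then $\Phi_0=1$ and $\Phi_T=\exp(T|V-V^*|^2/16)$.

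A merge multiplies the potential by at most $m$, because the merged gap is no longer than the longest of the old gaps. There are $n$ merges, at fixed times. It therefore suffices to show that in each of the $T$ rounds, sampling and updating multiply the potential by at most $e^{L/T}$ in conditional expectation.

Fix the history before round $t$, and let $x_i$ denote the gaps at that moment. Put $\tau=\tau_t$, $w_i=\exp(|x_i|^2/\tau)$ and $W=\sum_iw_i$. Action $k$ is played with probability $w_k/W$. When it is played, the update turns $w_i$ into $w_ie^{a_{ik}}$, where

$$a_{ik}=\frac{|x_i+O_{i,t}-O_{k,t}|^2-|x_i|^2}{\tau}.$$

The point of the proof is that $a_{ik}$ and $a_{ki}$ nearly cancel. For a given pair $(i,k)$, write $z=O_{i,t}-O_{k,t}$ and $s=2\langle x_i,z\rangle/\tau$. Expanding the squares gives

$$a_{ik}=s+\frac{|z|^2}{\tau},\qquad a_{ki}=-s+\frac{2\langle x_i-x_k,z\rangle+|z|^2}{\tau}.$$

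By (1) and $|z|\le2$, both fractions are at most $(8(L-1)+4)/\tau\le L/T$. Since $|s|\le4|x_i|/\tau$ and $\cosh s\le e^{s^2/2}$, it follows that

$$\frac{e^{a_{ik}}+e^{a_{ki}}}2\ \le\ e^{L/T}\cosh s\ \le\ e^{L/T}\exp\big(8|x_i|^2/\tau^2\big). \tag{2}$$

The expected potential after the update is therefore

$$
\begin{aligned}
\frac1m\sum_{i,k}\frac{w_iw_k}{W}\,e^{a_{ik}}
&=\frac1m\sum_{i,k}\frac{w_iw_k}{W}\cdot\frac{e^{a_{ik}}+e^{a_{ki}}}{2}\\
&\le\frac{e^{L/T}}m\sum_i\exp\Big(|x_i|^2\Big(\frac1\tau+\frac8{\tau^2}\Big)\Big)\\
&\le e^{L/T}\,\Phi_{t-1}.
\end{aligned}
$$

The first line holds because $w_iw_k$ is symmetric in $i$ and $k$. The second applies (2) and sums over $k$. The third uses $\frac1\tau+\frac8{\tau^2}\le\frac1{\tau-8}=\frac1{\tau_{t-1}}$. Multiplying the factors of all rounds and all merges gives $\mathbb E\,\Phi_T\le m^ne^L$. □

We now deduce Theorem 1.

PROOF. When block $B_j$ ends, the player has seen all its outcomes and can choose $\alpha^j$ to maximize $f(v_j)$, where

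$$v_j=\frac1{\sqrt T}\sum_{t\in B_j}\sum_i\alpha^j_iO_{i,t}.$$

The maximum exists by continuity. Use these vectors $\alpha^j$ in Theorem 2, with $n=L=\sqrt T$.

Each $v_j$ has value at least $g$, and $V^*$ is their average. Quasiconcavity gives $f(V^*)\ge g$. Writing $r=|V-V^*|$, we thus have

$$f(V)\ge g-cr\qquad\text{and}\qquad\mathbb E\,e^{Tr^2/16}\le(em)^{\sqrt T}.$$

Jensen's inequality gives $T(\mathbb E r)^2/16\le\sqrt T\ln(em)$, which yields the first bound. Markov's inequality gives $Tr^2/16\le\sqrt T\ln(em)+\ln(1/\delta)$ with probability at least $1-\delta$, which yields the second. □

## 3. EXTENSIONS

**Unequal blocks.** Theorem 2 allows any $n$ blocks of length at most $L$. Define $g$ and $v_j$ using averages over these blocks. Then $V^*$ is still a convex combination of the $v_j$, so with probability at least $1-\delta$,

$$f(V)\ge g-4c\sqrt{\frac{n\ln m+L+\ln(1/\delta)}{T}}.$$

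In particular, $T$ need not be a square.

**Adaptive outcomes.** The estimate for round $t$ was conditional on the history. It remains valid when the outcomes of round $t$ depend on the actions played before round $t$. In that case $g$ is computed from the realized outcomes, and the first bound of Theorem 1 holds with $\mathbb E g$ in place of $g$.

**Several bad blocks.** Suppose that all but $b<\sqrt T$ of the medium size blocks admit a mixed strategy of value at least $g'$. The average of the $v_j$ over these good blocks has value at least $g'$, and lies within distance $2b/\sqrt T$ of $V^*$. So the same strategy satisfies Theorem 1 with $g'-2cb/\sqrt T$ in place of $g$. The corresponding loss in [1, Section 4], for an unknown target value, is $O(b/T^{1/4})$. This gain comes from the choice of target, and is equally available to the approach of [6].

## 4. OPEN QUESTIONS

Like the main theorem of [1], our result assumes that all outcomes of a round are revealed. A separate extension [1, Theorem 11] treats the bandit setting, in which only the chosen outcome is seen. There the player can compute neither the gaps nor the best mixed strategy of a block. We do not know whether a single potential built from estimated gaps gives an equally short proof of the bandit bound.
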